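# A SHORT PROOF OF POSTERIOR CONTRACTION IN BAYESIAN INVARIANCE MODELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu et al. (2025a) proposed a Bayesian model for finding the features whose relationship with an outcome is the same in every environment. Their main theorem says that the posterior contracts on these features exponentially fast, at any fixed fraction of a Kullback–Leibler rate. We prove this theorem by bounding a single fractional moment. The proof uses no law of large numbers and no variance. One calculation covers both a growing sample from fixed environments and a growing number of sampled environments. It also removes the finite-variance assumption and gives an exponentially small failure probability. One further reading of the original statement, with a fixed number of randomly sampled environments, is false in general. We give a counterexample and a necessary and sufficient condition for that reading to hold.

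## 1 INTRODUCTION

Invariant prediction (Peters et al., 2016) looks for a subset of features given which the outcome has the same conditional distribution in all environments. Wu et al. (2025a) treat this subset as a latent variable. They show that its posterior is consistent (their Theorem 1) and contracts exponentially in the total sample size (their Theorem 2).

Existing arguments for such results work with the *logarithm* of the likelihood ratio and show that it concentrates around its mean. Wu et al. use the law of large numbers, two auxiliary lemmas and two cases for consistency. For the rate they start again, with a variance assumption, Chebyshev's inequality and a decomposition over good and bad events. The standard argument for Bayes factors is shorter, because it delegates the concentration step to the law of large numbers.

In this work, we bound a small *power* of the likelihood ratio instead. The theorem needs only an upper bound on this ratio, and the required moment is automatically finite. The inequality between geometric and arithmetic means then handles both the differences between fixed environments and the dependence inside a sampled environment. These tools are classical, and Appendix A credits their sources.

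Our contributions are the following:

1. We prove contraction and consistency from first principles, with one use of monotone convergence and one chain of elementary inequalities.
2. The same proof gives a finite-sample bound under weaker assumptions.
3. We determine when the stated rate holds for a fixed number of sampled environments.

## 2 METHOD

### 2.1 DATA FROM MULTIPLE ENVIRONMENTS

Each environment $e\in\mathcal E$ has a density $p_e(x,y)$ for features $x\in\mathbb R^p$ and an outcome $y$, with respect to a fixed product measure. Let $p(e)$ be a distribution on $\mathcal E$; Wu et al. take it to be uniform. An *observation* is a triple $w=(e,x,y)$, and $Q$ denotes the law $p(e)p_e(x,y)$.

The dataset $\mathcal D$ holds $n$ observations from each of $E$ environments. There are two designs, and each splits $\mathcal D$ into $m$ blocks of size $b$, with $mb=nE$.

- **Fixed environments.** Here $\mathcal E=\{1,\dots,E\}$, $p(e)$ is uniform, and all observations are independent. Block $j$ contains the $j$-th observation of every environment, so $m=n$ and $b=E$.
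- **Sampled environments.** Here $e_1,\dots,e_E$ are i.i.d. from $p(e)$. Given these, we independently draw $n$ observations from each. Block $j$ contains the observations from the $j$-th draw, so $m=E$ and $b=n$.

We use only one property of these designs: the blocks $B_1,\dots,B_m$ are independent, and

$$
\mathbb E\Big[\frac1b\sum_{w\in B_j}f(w)\Big]=\mathbb E_Q f\qquad\text{for every } j \text{ and every measurable } f\ge0. \tag{1}
$$

Thus $m\to\infty$ means $n\to\infty$ in the first design and $E\to\infty$ in the second.

### 2.2 THE BAYESIAN MODEL AND ITS POSTERIOR

A selector $z\in\{0,1\}^p$ picks out a subvector $x^z$ and has prior mass $p(z)$. As usual, identities between conditional densities are understood up to $Q$-null sets. We keep the first two assumptions of Wu et al.

**Assumption 1** (Invariance). *For some selector $z^*$, the conditional $p_e(y\mid x^{z^*})$ does not depend on $e$.*

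**Assumption 2** (Uniqueness and prior positivity). *No other selector has this property, and $p(z^*)>0$.*

**Definition 1** (Pooled conditional and likelihood ratio).

$$
p(y\mid x^z):=\frac{\int p_e(x^z)\,p_e(y\mid x^z)\,p(\mathrm de)}{\int p_e(x^z)\,p(\mathrm de)},
\qquad
L_z(w):=\frac{p(y\mid x^z)}{p_e(y\mid x^z)}. \tag{2}
$$

Given $z$, the model takes the chain-rule factorization of $p_e(x,y)$ and replaces the factor $p_e(y\mid x^z)$ by $p(y\mid x^z)$. Its likelihood for one observation is therefore $p_e(x,y)L_z(w)$. The first factor is free of $z$, so

$$
p(z\mid\mathcal D)\propto p(z)\Lambda(z),\qquad \Lambda(z):=\prod_{w\in\mathcal D}L_z(w). \tag{3}
$$

The departure of $z$ from invariance is measured by

$$
\mu(z):=\mathbb E_{p(e)p_e(x^z)}\,\mathrm{KL}\big(p_e(y\mid x^z)\,\|\,p(y\mid x^z)\big)=-\mathbb E_Q\log L_z. \tag{4}
$$

**Proposition 1.** *Under Assumptions 1 and 2, (i) $L_{z^*}=1$ almost surely; (ii) $\mathbb E_QL_z\le1$ for every $z$; and (iii) $\mu(z)\in(0,\infty]$ for every $z\ne z^*$.*

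Appendix B verifies these three facts.

## 3 THEORY

Let $\mathcal Z:=\{z\ne z^*:p(z)>0\}$. We assume that $\mathcal Z$ is nonempty, since otherwise the posterior equals $\delta_{z^*}$. Write

$$
R:=\max_{z\in\mathcal Z}\frac{p(z)}{p(z^*)},\qquad
\mu_{\min}:=\min_{z\in\mathcal Z}\mu(z),\qquad
T:=\mathrm{TV}\big(p(\cdot\mid\mathcal D),\delta_{z^*}\big)=1-p(z^*\mid\mathcal D).
$$

By Proposition 1, $\mu_{\min}>0$. The next two theorems apply to both designs. The proofs are in Appendix C.

**Theorem 1** (Posterior consistency). *Under Assumptions 1 and 2, as $m\to\infty$, we have $p(z^*\mid\mathcal D)\xrightarrow{P}1$, and $z^*$ is the unique posterior mode with probability tending to one.*

**Theorem 2** (Posterior contraction rate). *Under Assumptions 1 and 2, for every real $a<\mu_{\min}$ there is a $\theta\in[0,1)$, depending only on $a$, $Q$ and $\mathcal Z$, such that at every sample size*

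$$
P\big(T>R\exp(-a\,nE)\big)\le|\mathcal Z|\,\theta^{m}. \tag{5}
$$

Theorem 2 of Wu et al. (2025a) assumes in addition that each $\log L_z$ has finite variance, which makes $\mu_{\min}$ finite. For a fixed $\kappa\in(0,1)$, it concludes that

$$
P(T>\epsilon_{n,E})\to0\quad\text{for some sequence}\quad
\epsilon_{n,E}=O\big(R\,|\mathcal Z|\exp(-\kappa\mu_{\min}nE)\big). \tag{6}
$$

Taking $a=\kappa\mu_{\min}$ in eq. (5) gives eq. (6) for every $\kappa\in(0,1)$, with constant one and without the factor $|\mathcal Z|$ in $\epsilon_{n,E}$. Since $\theta$ does not depend on $b$, the sampled design allows $n$ to vary arbitrarily as $E\to\infty$.

**A fixed number of sampled environments.** Wu et al. (2025a) describe sampled environments at the start of their Appendix C and fixed environments in their Appendix C.4. Their statement can therefore also be read as letting $n\to\infty$ with a fixed number of *sampled* environments. Under that reading, even consistency can fail.

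**Example 1.** Let $p=1$, and let $p(e)$ be uniform on $\{1,2,3\}$. Draw $x\sim\mathrm{Bernoulli}(e/4)$. Set $y=x$ with probability $3/4$, and $y=1-x$ otherwise. Then $p_e(y=1)=1/4+e/8$, so $z^*=1$ is the only invariant selector. Give it prior mass $1/3$. Assumptions 1 and 2 hold, and all log likelihood ratios are bounded.

The pooled probability of $y=1$ is $1/2$, which equals $p_2(y=1)$. With probability $3^{-E}$, every sampled environment is environment 2. On that event the posterior equals the prior for all $n$, so $T=2/3$ and the mode is wrong.

The gap in the original argument lies in its eqs. (36) and (50), which treat observations that share a random environment as independent. What is true in this regime depends on the per-environment divergences $\mu_e(z):=-\mathbb E_{p_e}\log L_z$.

**Proposition 2** (Finitely many sampled environments). *Suppose that Assumptions 1 and 2 hold, the environments are sampled, and $E$ is fixed.*

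*(i) Conditionally on almost every draw $e_1,\dots,e_E$, eq. (5) holds with $m=n$ for every $a<\min_{z\in\mathcal Z}\frac1E\sum_{j=1}^E\mu_{e_j}(z)$. The constant $\theta$ may depend on the draw.*

*(ii) Let $\mu_{\min}<\infty$. Then eq. (6) holds as $n\to\infty$ for every $\kappa\in(0,1)$ if and only if $\mu_e(z)\ge\mu_{\min}$ for all $z\in\mathcal Z$ and almost every $e$.*

Part (i) and the sufficiency in part (ii) come from the proof of Theorem 2. That proof thus covers this reading too, whenever it is true.

**Extension to estimated conditionals.** The extended version (Wu et al., 2025b) states the theorem for fitted conditionals, with $n$ and $E$ both growing. It assumes that the normalized fitted log likelihoods converge in probability to their population values. For the fitted ratio $\hat\Lambda$, this gives $(nE)^{-1}\log\hat\Lambda(z)\xrightarrow{P}-\mu(z)$ on the support of the prior, so no concentration step is left to prove. Indeed, for $a<\mu_{\min}$,

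$$
\exp(a\,nE)\big(1-\hat p(z^*\mid\mathcal D)\big)
\le R\sum_{z\in\mathcal Z}\exp(a\,nE)\frac{\hat\Lambda(z)}{\hat\Lambda(z^*)}
=R\sum_{z\in\mathcal Z}\exp\big\{nE\,(a-\mu(z)+o_P(1))\big\}\xrightarrow{P}0 .
$$

## 4 DISCUSSION

Posterior contraction in this model rests on three facts. The true selector has likelihood ratio one. Every other selector has an integrable ratio whose logarithm has negative mean. The data split into independent blocks. A single fractional moment turns these facts into the theorem.

The result has two limitations. First, the finite-sample bound concerns known conditionals, and we do not revisit the appendix results of Wu et al. on misspecification and estimation bias. Second, for sampled environments the failure probability decays exponentially in $E$ rather than in $nE$. Example 1 shows that the latter cannot be avoided.

## A RELATED WORKS

The model, the posterior formula (3), the rate $\mu_{\min}$ and the identification property behind Proposition 1 are due to Wu et al. (2025a). The main rate theorem of their extended version keeps the variance assumption, again in order to apply Chebyshev's inequality. It lets $E$ grow, so Example 1 does not affect it. Madaleno et al. (2025) and Zhang et al. (2026) study different Bayesian models of invariance.

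The shortest earlier route to eq. (6) that we know is the standard one for Bayes factors: apply the law of large numbers to $\log\Lambda(z)$ and sum over $z$. This use of the law goes back at least to Berk (1966); see Polson et al. (2026, Proposition E.1) for a recent statement. Chatterjee et al. (2017) treat dependent data by assuming the corresponding limit. Lungu et al. (2025) refine the argument in a Gaussian causal model, using the law of the iterated logarithm.

With the law of large numbers granted, that route is about as short on the page as ours, but the cited law supplies all of the concentration. Written out, its usual proof needs a variance calculation, preceded by a truncation if the variance is not assumed finite. Our argument includes its own concentration step and needs neither. It also yields a finite-sample bound, uniform in the block size, which the law of large numbers does not state.

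The techniques we use are not new. Applying Markov's inequality to a power of a likelihood ratio is the method of Chernoff (1952). Fractional powers enter posterior consistency in Walker & Hjort (2001) and Walker (2004), the latter with subadditivity over alternatives. Birgé (2014, Section 2) gives non-asymptotic Hellinger bounds for countable models. Recovering the Kullback–Leibler divergence from a vanishing exponent is standard; see, for example, Kleijn & van der Vaart (2006). Using convexity to absorb dependence goes back to Hoeffding (1963, Section 5) and was developed by Janson (2004). Our contribution is to combine these devices into one calculation for this theorem, and to settle the remaining regime through Example 1 and Proposition 2.

## B ADDITIONAL DETAILS FOR SECTION 2

### B.1 PROOF OF PROPOSITION 1

**Proof** (i) By eq. (2), the pooled conditional is a weighted average of the per-environment conditionals. At $z^*$ these coincide, so each equals the average.

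(ii) Integrating over $y$ gives

$$
\mathbb E_Q[L_z\mid e,x^z]=\int_{\{y:\,p_e(y\mid x^z)>0\}}p(y\mid x^z)\,\mathrm dy\le1 .
$$

(iii) We have $-\log u\ge1-u$, with equality only at $u=1$. Hence $\mu(z)$ is well defined and $\mu(z)\ge1-\mathbb E_QL_z\ge0$. Moreover, $\mu(z)=0$ forces $L_z=1$ almost surely. In that case $p_e(y\mid x^z)=p(y\mid x^z)$ does not depend on $e$, so $z=z^*$ by Assumption 2. ■

## C PROOFS FOR SECTION 3

### C.1 PROOF OF THEOREMS 1 AND 2 ON CONSISTENCY AND CONTRACTION

**Proof** Fix $a<\mu_{\min}$, and put $U_z:=\exp(a)L_z$ for $z\in\mathcal Z$. As $s$ decreases from $1$ to $0$, the quotient $(U_z^s-1)/s$ decreases from the integrable function $U_z-1$ to $\log U_z$. By monotone convergence, its $Q$-mean tends to $a-\mu(z)\in[-\infty,0)$. Since $\mathcal Z$ is finite, we can fix $s\in(0,1]$ with

$$
\theta:=\max_{z\in\mathcal Z}\mathbb E_QU_z^s<1 .
$$

Because $\Lambda(z^*)=1$ almost surely, eq. (3) gives

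$$
T\le\sum_{z\in\mathcal Z}\frac{p(z)}{p(z^*)}\Lambda(z)\le R\exp(-a\,nE)\,W,
\qquad W:=\sum_{z\in\mathcal Z}\prod_{w\in\mathcal D}U_z(w).
$$

It remains to bound $P(W>1)$:

$$
\begin{aligned}
P(W>1)&\le\mathbb E\,W^{s/b} &&\text{(Markov's inequality)}\\
&\le\sum_{z\in\mathcal Z}\mathbb E\prod_{j=1}^m\Big(\prod_{w\in B_j}U_z(w)^s\Big)^{1/b} &&\text{(subadditivity of } u^{s/b}\text{, as } s/b\le1)\\
&\le\sum_{z\in\mathcal Z}\mathbb E\prod_{j=1}^m\Big(\frac1b\sum_{w\in B_j}U_z(w)^s\Big) &&\text{(geometric mean}\le\text{arithmetic mean)}\\
&=\sum_{z\in\mathcal Z}\big(\mathbb E_QU_z^s\big)^m\le|\mathcal Z|\,\theta^m &&\text{(independent blocks and eq. (1)).}
\end{aligned}
$$

This proves Theorem 2. Taking any $a\in(0,\mu_{\min})$ shows that $T\xrightarrow{P}0$ as $m\to\infty$. Theorem 1 follows, since $z^*$ is the unique mode whenever $T<1/2$. ■

### C.2 PROOF OF PROPOSITION 2 ON FINITELY MANY SAMPLED ENVIRONMENTS

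**Proof** (i) Condition on $e_1,\dots,e_E$, and form $n$ blocks as in the fixed design. These blocks are conditionally independent. They satisfy eq. (1) with $Q$ replaced by the law $Q'$ that picks $j$ uniformly from $\{1,\dots,E\}$ and draws an observation from environment $e_j$.

Keep the functions $L_z$ unchanged. By Appendix B.1, for almost every draw we have $L_{z^*}=1$ $Q'$-almost surely and $\mathbb E_{Q'}L_z\le1$. Also $-\mathbb E_{Q'}\log L_z=\frac1E\sum_j\mu_{e_j}(z)$. The proof of Theorem 2 uses nothing else about $Q$, so it applies with $Q'$.

(ii) Suppose that the condition holds. Then part (i) applies with $a=\kappa\mu_{\min}$, so the conditional probability of $\{T>R\exp(-a\,nE)\}$ tends to zero for almost every draw. Bounded convergence gives eq. (6).

Suppose that the condition fails. Then there are $z\in\mathcal Z$ and $\kappa\in(0,1)$ such that, with $a=\kappa\mu_{\min}>0$, the set $A:=\{e:\mu_e(z)<a\}$ has probability $q>0$. With probability $q^E$, all sampled environments lie in $A$.

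Given such a draw, the sums of $\log L_z$ over the $n$ blocks are i.i.d. Their positive parts are integrable because $\log L_z\le L_z$, and their mean is $-\sum_j\mu_{e_j}(z)>-aE$. Averages of i.i.d. integrable variables converge almost surely to their mean, so $\exp(a\,nE)\Lambda(z)\to\infty$ almost surely. (This converse is the only place where we use a law of large numbers.)

With $r:=p(z)/p(z^*)>0$, eq. (3) gives

$$
T\ge\frac{r\Lambda(z)}{1+r\Lambda(z)}\ge\frac12\min\{1,r\Lambda(z)\}.
$$

Hence $\exp(a\,nE)\,T\to\infty$ on an event of probability $q^E$. By Fatou's lemma, for every constant $C$,

$$
\liminf_{n\to\infty}P\big(T>C\exp(-a\,nE)\big)\ge q^E>0 .
$$

So eq. (6) fails for this $\kappa$. ■
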